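\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{microtype}

\newcommand{\power}{\mathcal{P}}
\renewcommand{\emptyset}{\varnothing}
\newcommand{\FS}{\mathcal{F}(S)}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Rep}{\mathsf{Rep}}
\newcommand{\Conn}{\mathbf{Conn}}
\newcommand{\circl}{\mathbb{R}/\mathbb{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Coalitional Power over Connected Strategy Spaces]{Coalitional Power over Connected Strategy Spaces:\\ Homotopy Obstructions and a Non-Axiomatizable {\L}ukasiewicz Logic}
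\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The effectivity functions of game forms, Boolean or finitely-valued, are characterized by a short list of playability conditions. We determine what replaces this list when the strategy spaces are compact and path-connected and the outcome function is continuous. Over a compact, metrizable, locally path-connected outcome space, a $[0,1]$-valued effectivity function is a pointwise limit of effectivity functions of such game forms if and only if it is playable and satisfies a homotopy-coherent form of superadditivity. For functions generated by finitely many polyhedra the representation is exact, and with two players it is governed by an intersection property in a universal cover. Representability of these functions is undecidable for two players and four-dimensional outcomes, and also for planar outcomes if there are sufficiently many players. For arbitrary playable functions on a square, exact representability is not a Borel property, even if connectedness is dropped. Finally, for two or more players, the infinite-valued {\L}ukasiewicz coalition logic of connected game forms is $\Pi^0_1$-complete and therefore has no recursive axiomatization.
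\end{abstract}
\maketitle

\section{Introduction}
A game form prescribes the outcome of every combination of strategies, and its effectivity function records what each coalition is able to guarantee. The basic question about effectivity functions is which distributions of power can be produced by a game form. The answer, obtained in increasing generality by Moulin \cite{Moulin}, Peleg \cite{Peleg}, Pauly \cite{Pauly} and Goranko et al.\ \cite{GJT}, is a short list of conditions called (true) playability. The essential one is superadditivity: disjoint coalitions can exercise their powers at the same time. The playability conditions also provide the axioms of Coalition Logic \cite{Pauly}. Recent representation theorems weaken the assumptions on the agents \cite{CJA}, but still treat strategies as elements of sets without further structure.

Kroupa and Teheux \cite{KT} carried this theory over to {\L}ukasiewicz logic. They measure the degree to which a coalition can enforce a function from outcomes to a finite chain of truth values, and they prove a representation theorem and two completeness theorems. They also point out that their many-valued functions lead to no new concept of game form \cite[Remark 4.10]{KT}. One of their motivations is the analogy between many-valued assessments and continuous functions. If this analogy is followed through, then the strategies should vary by degrees as well, and the outcome should depend on them continuously. This is the usual situation when players choose prices, quantities or positions, and it is the situation in infinite-valued {\L}ukasiewicz games \cite{MW,BCFK}, where they choose truth values.

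In this paper we study coalitional power in such game forms. We call a game form \emph{connected} if its strategy spaces are compact, metrizable and path-connected and its outcome function is continuous. Connected game forms obey laws that do not follow from playability, the first of which is a form of Brouwer's fixed point theorem (Example \ref{ex:PM}). Our goals are to find all these laws and to decide whether they can be axiomatized.

In Section \ref{sec:coh} we introduce \emph{coherence}. Superadditivity asks for an outcome that honors the claims of several disjoint coalitions. Coherence asks that this outcome can be chosen continuously while claims are gradually raised and withdrawn. Our first main result, Theorem \ref{thm:closure}, says that over a compact, metrizable, locally path-connected outcome space the playable and coherent functions are exactly the pointwise limits of effectivity functions of connected game forms.

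Section \ref{sec:exact} deals with exact representation. No limit is needed for functions generated by finitely many polyhedra (Theorem \ref{thm:exact}). With two players, such a function is representable precisely when its minimal enforceable sets are connected and superadditivity survives lifting them to the universal cover of the range (Theorem \ref{thm:two}). We then show that coherence cannot be replaced by a checkable list of conditions. Representability of finitely generated functions is undecidable for two players in dimension four, and in dimension two for sufficiently many players (Theorem \ref{thm:dec}). For arbitrary playable functions on a square it is not even a Borel property (Theorem \ref{thm:analytic}). In Section \ref{sec:logic} we interpret the language of \cite{KT} over connected game forms. Our second main result, Theorem \ref{thm:logic}, says that the resulting logic is $\Pi^0_1$-complete as soon as there are two players.

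The closest earlier work we know is that of Keiding and Peleg \cite{KP}. They show that an effectivity function need not have a representation with a continuous outcome function, and they give families of functions that do have one. Theorem \ref{thm:analytic} holds without connectedness, so for compact metrizable strategy spaces no Borel condition separates these two cases. Our undecidability proofs use the classical link between the word problem and contractibility of loops, which was applied to distributed tasks in \cite{GK,HR}, and an encoding of arithmetic by equations in free groups taken from \cite{BS,CG}. Related undecidability results in homotopy theory are proved in \cite{Cadek}. The classical theorems that we rely on are stated in Appendix \ref{app} and quoted as (A1)--(A9).

\section{Continuous game forms and effectivity functions}\label{sec:forms}
Throughout, $N=\{1,\dots,k\}$ is a set of $k\geq 2$ players and $\overline C$ is the complement of a coalition $C\subseteq N$. Unless stated otherwise, the outcome space $S$ is nonempty, compact, metrizable and locally path-connected. A \emph{map} is a continuous function, a \emph{component} is a path component, and all polyhedra are compact. The components of an open subset of $S$ are open. We write $\FS$ for the set of maps $S\to[0,1]$, and we apply to its members pointwise the operations
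\[
\neg x=1-x,\quad x\oplus y=\min(1,x+y),\quad x\odot y=\max(0,x+y-1),\quad x\wedge y=\min(x,y).
\]

\begin{definition}\label{def:form}
A game form $G=(N,\{\Sigma_i\mid i\in N\},S,o)$ is \emph{continuous} if every $\Sigma_i$ is a nonempty compact metrizable space and $o\colon\prod_i\Sigma_i\to S$ is a map. A continuous game form is \emph{connected} if every $\Sigma_i$ is path-connected, and it is an \emph{interval game form} if every $\Sigma_i$ is $[0,1]$. A coalition $C$ \emph{forces} $X\subseteq S$ if it has a joint strategy $\sigma_C$ such that $o(\sigma_C\sigma_{\overline C})\in X$ for all $\sigma_{\overline C}$. The \emph{effectivity function of $G$} is
\[
E_G(C,f)=\max_{\sigma_C}\min_{\sigma_{\overline C}}f(o(\sigma_C\sigma_{\overline C})),\qquad C\in\power N,\ f\in\FS.
\]
\end{definition}

This is the formula of \cite[Definition 3.1]{KT}. A coalition $C$ forces a nonempty closed set $X$ if and only if $E_G(C,f)=1$ for $f=\max(0,1-\dist(-,X))$. Hence $E_G$ carries the same information as the Boolean effectivity function on closed sets.

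\begin{remark}\label{rem:interval}
Composing $o$ with surjections $\Sigma_i'\to\Sigma_i$ does not change the sets of outcomes left open by joint strategies. By (A1), a continuous game form whose strategy spaces are connected and locally connected can therefore be replaced by an interval game form. This applies to compact convex subsets of $\mathbb R^n$ and to connected polyhedra.
\end{remark}

\begin{example}\label{ex:PM}
Let $S=[0,1]^k$ and suppose that each player $i$ forces both of the facets $s_i=0$ and $s_i=1$. With two strategies per player this can be arranged so that every outcome is a vertex. In a connected game form, join the two strategies of each player by a path. The Poincar\'e--Miranda theorem (A2) then shows that every point of the cube is an outcome. Thus the powers of the individual players entail a power of the grand coalition that superadditivity does not provide.
\end{example}

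\section{Playability and coherence}\label{sec:coh}
An \emph{effectivity function} is a function $E\colon\power N\times\FS\to[0,1]$. We give the set of effectivity functions the topology of pointwise convergence. We call $E$ \emph{representable} if $E=E_G$ for a connected game form $G$, and \emph{approximable} if it lies in the closure of the set of representable functions. The next definition is that of \cite[Definition 4.2]{KT}, read in $[0,1]$.

\begin{definition}\label{def:play}
An effectivity function $E$ is \emph{playable} if, for all coalitions $C,D$ and all $f,g\in\FS$,
\begin{enumerate}
\item $f\leq g$ implies $E(C,f)\leq E(C,g)$ (outcome monotonicity);
\item $\neg E(\emptyset,\neg f)\leq E(N,f)$ ($N$-maximality);
\item $E(C,f)\wedge E(D,g)\leq E(C\cup D,f\wedge g)$ if $C\cap D=\emptyset$ (superadditivity);
\item $E(C,f\star f)=E(C,f)\star E(C,f)$ for $\star\in\{\oplus,\odot\}$ (homogeneity);
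\item $E(C,1)=1$ and $E(C,0)=0$ (liveness and safety).
\end{enumerate}
\end{definition}

The function $E_G$ is playable for every continuous $G$. Indeed, (3) follows by combining optimal strategies, (4) holds because nondecreasing functions commute with maxima and minima, and the rest is immediate. Each instance of (1)--(5) is a closed condition, so every approximable function is playable.

Since $\FS$ may have no nonconstant idempotents, we replace the Boolean skeleton of \cite{KT} by a family of open sets:
\[
E^\sharp(C)=\{U\subseteq S\text{ open}\mid E(C,f)>0\text{ for some $f\in\FS$ that vanishes outside }U\}.
\]

\begin{lemma}\label{lem:skeleton}
Let $E$ be playable.
\begin{enumerate}
\item The family $E^\sharp(C)$ is closed under open supersets, contains $S$ and does not contain $\emptyset$. If $U\in E^\sharp(C)$, $V\in E^\sharp(D)$ and $C\cap D=\emptyset$, then $U\cap V\in E^\sharp(C\cup D)$. In particular, $E^\sharp(C)\subseteq E^\sharp(C')$ for $C\subseteq C'$.
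\item For every real $t$, we have $E(C,f)>t$ if and only if $\{f>t\}\in E^\sharp(C)$.
\item $E(N,f)=\neg E(\emptyset,\neg f)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (1) follows directly from liveness, safety and superadditivity.

The maps $x\mapsto x\oplus x$ and $x\mapsto x\odot x$ stretch the two halves of $[0,1]$ onto $[0,1]$. Every interval $[s,t]$ with $0\leq s<t\leq1$ contains a dyadic interval. Hence some composition $\tau_{s,t}$ of these maps is $0$ on $[0,s]$ and $1$ on $[t,1]$. By homogeneity, $E(C,\tau_{s,t}(f))=\tau_{s,t}(E(C,f))$.

In (2) we may assume $0\leq t<1$. If $e=E(C,f)>t$, then $\tau_{t,e}(f)$ vanishes outside $\{f>t\}$ and $E(C,\tau_{t,e}(f))=1$. Conversely, suppose that $g$ vanishes outside $\{f>t\}$ and that $e=E(C,g)>0$. By compactness there is $t'\in(t,1]$ with $f\geq t'$ on $\{g\geq e/2\}$. Then $\tau_{e/2,e}(g)\leq\tau_{t,t'}(f)$. It follows that $\tau_{t,t'}(E(C,f))=1$, whence $E(C,f)>t$.

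If (3) fails, then $N$-maximality gives $t$ with $\neg E(\emptyset,\neg f)<t<E(N,f)$. By (2), $\{f<t\}\in E^\sharp(\emptyset)$ and $\{f>t\}\in E^\sharp(N)$. These sets are disjoint, which contradicts (1).
\end{proof}

\begin{definition}\label{def:claims}
A \emph{system of claims} is a finite family $\Gamma=(C_c,X_c)_{c\in I}$ with $C_c\subseteq N$ and $X_c\subseteq S$. A set $M\subseteq I$ is \emph{compatible} if $C_c\cap C_{c'}=\emptyset$ for all distinct $c,c'\in M$. We put
\[
C_M=\bigcup_{c\in M}C_c,\qquad X_M=S\cap\bigcap_{c\in M}X_c,\qquad K_\Gamma=\{x\in[0,1]^I\mid\supp x\text{ is compatible}\},
\]
where $\supp x=\{c\mid x_c>0\}$. A \emph{selection} for $\Gamma$ is a map $h\colon K_\Gamma\to S$ such that
\[
x_c=1\quad\text{implies}\quad h(x)\in X_c.
\]
For compatible $M$, we write $X_M^h$ for the component of $X_M$ that contains $h(\chi_M)$, where $\chi_M$ is the characteristic vector of $M$.
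\end{definition}

The number $x_c$ can be read as the degree to which the claim $c$ is being exercised. In topological terms, a selection corresponds to a point of the homotopy limit \cite{BK} of the diagram formed by the sets $X_M$.

\begin{definition}\label{def:coherent}
A playable function $E$ is \emph{coherent} if every system of claims with $X_c\in E^\sharp(C_c)$ for all $c$ has a selection $h$ such that $X_M^h\in E^\sharp(C_M)$ for every compatible $M$.
\end{definition}

The next two lemmas translate between selections and game forms.

\begin{lemma}\label{lem:nec}
Let $\Gamma$ be a system of claims and let $G$ be a connected game form in which $C_c$ forces $X_c$ for every $c$. Then $\Gamma$ has a selection $h$ such that $C_M$ forces $X_M^h$ for every compatible $M$.
\end{lemma}
\begin{proof}
Let $(\sigma_i^c)_{i\in C_c}$ force $X_c$. Fix $*_i\in\Sigma_i$ and paths $\gamma_{i,c}$ from $*_i$ to $\sigma_i^c$. For $x\in K_\Gamma$, a player $i$ belongs to $C_c$ for at most one $c\in\supp x$. Put $s_i(x)=\gamma_{i,c}(x_c)$ if there is such a $c$, and $s_i(x)=*_i$ otherwise. The function $s=(s_i)_{i\in N}$ is continuous on each of the finitely many cubes $[0,1]^M$ that make up $K_\Gamma$. Thus $h=o\circ s$ is a selection. The outcomes left open by the joint strategy $(s_i(\chi_M))_{i\in C_M}$ form a path-connected subset of $X_M$ that contains $h(\chi_M)$, so they lie in $X_M^h$.
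\end{proof}

In the Boolean constructions \cite{Moulin,Peleg,Pauly}, the players vote for claims and the remaining choice is settled by a sum modulo an integer. We keep this design. The sum is now taken in the circle $\circl$, and it parametrizes a loop of outcomes that must vary continuously with the votes.

\begin{lemma}\label{lem:suff}
Let $h$ be a selection for $\Gamma$. For every compatible $M$, let $P_M$ be the image of a path in $X_M^h$. Then there is an interval game form with the following properties.
\begin{enumerate}
\item $C_M$ forces $X_M$ for every compatible $M$.
\item For every $C\neq N$ and every $\sigma_C$ there is a compatible $M$ such that $C_M\subseteq C$ and every point of $P_M$ is of the form $o(\sigma_C\sigma_{\overline C})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $K=K_\Gamma$ and define $\rho\colon K\to K$ by $\rho(x)_c=\min(1,3x_c)$. Fix a compatible $M$ and put $D_M=\{x\in K\mid x_c\geq\frac13\text{ for all }c\in M\}$. For $x\in D_M$, the segment from $\rho(x)$ to $\chi_M$ lies in $K$, and its coordinates in $M$ are equal to $1$. Hence $h$ sends it into $X_M$. Follow the image of this segment by a fixed path in $X_M$ that starts at $h(\chi_M)$ and covers $P_M$. This gives a map $\Lambda_M\colon D_M\times[0,1]\to X_M$ such that $\Lambda_M(x,0)=h(\rho(x))$ and every path $\Lambda_M(x,-)$ covers $P_M$.

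Choose a map $\varphi_M\colon K\to[0,1]$ that equals $1$ on the first and vanishes outside the second of the sets
\begin{gather*}
\{x\mid x_c\geq\tfrac12\text{ for }c\in M,\ x_c\leq\tfrac12\text{ for }c\notin M\},\\
\{x\mid x_c>\tfrac13\text{ for }c\in M,\ x_c<1\text{ for }c\notin M\}.
\end{gather*}
Put $H_M(x,r)=\Lambda_M(x,\varphi_M(x)r)$ if $x\in D_M$, and $H_M(x,r)=h(\rho(x))$ if $\varphi_M(x)=0$. These two closed sets cover $K$ and the formulas agree on their intersection. So $H_M$ is a map on $K\times[0,1]$, and $H_M(x,0)=h(\rho(x))$.

Let $H(x,-)$ be the loop that runs forth and back along each of the paths $H_M(x,-)$, taken in a fixed order. The map $H\colon K\times\circl\to S$ has two properties.
\begin{enumerate}[(a)]
\item If $x_c=1$, then $H(x,t)\in X_c$ for all $t$. Indeed, $h(\rho(x))\in X_c$, and if $\varphi_M(x)>0$, then $c\in M$ and $H_M(x,-)$ stays in $X_M\subseteq X_c$.
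\item The loop $H(x,-)$ covers $P_M$ for $M=\{c\mid x_c\geq\frac12\}$, since $\varphi_M(x)=1$.
\end{enumerate}

Let $T_i$ be the set of vectors $(y_{i,c})_{c\,:\,i\in C_c}$ with entries in $[0,1]$, at most one of which is nonzero. Put $\Sigma_i=T_i\times\circl$ and
\[
o\big((y_i,t_i)_{i\in N}\big)=H(x,t_1+\dots+t_k),\qquad\text{where } x_c=\min_{i\in C_c}y_{i,c}
\]
and an empty minimum is $1$. The definition of $T_i$ ensures that $x\in K$. If the members of $C_c$ choose $y_{i,c}=1$ for every $c\in M$, then the outcome lies in $X_M$ by (a). This proves (1). Given $C\neq N$ and $\sigma_C$, let every player outside $C$ choose $y_i=0$. Then $C_c\subseteq C$ for every $c\in\supp x$, and any one of these players can give the sum $t_1+\dots+t_k$ an arbitrary value. Thus (2) follows from (b). Finally, each $\Sigma_i$ is a connected polyhedron, so Remark \ref{rem:interval} applies.
\end{proof}

\begin{theorem}\label{thm:closure}
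Let $S$ be compact, metrizable and locally path-connected. For an effectivity function $E$, the following assertions are equivalent:
\begin{enumerate}
\item $E$ is playable and coherent.
\item $E$ lies in the closure of the set of effectivity functions of interval game forms.
\item $E$ is approximable.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (1). Let $\varepsilon>0$ and let $F\subseteq\FS$ be finite and closed under $\neg$. Consider the claims $(C,\{f>E(C,f)-\varepsilon\})$ for $C\neq N$ and $f\in F$. By Lemma \ref{lem:skeleton}(2) and coherence, they have a selection $h$ with $X_M^h\in E^\sharp(C_M)$ for all compatible $M$. Let $C_M\subseteq C\neq N$ and $f\in F$. Then $X_M^h\in E^\sharp(C)$, whereas $\{f>E(C,f)\}\notin E^\sharp(C)$. Hence $X_M^h$ contains a point at which $f\leq E(C,f)$. Choose one such point for each pair $(C,f)$, and let $P_M$ be the image of a path in $X_M^h$ through all the chosen points. The game form $G$ of Lemma \ref{lem:suff} satisfies
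\[
E(C,f)-\varepsilon\leq E_G(C,f)\leq E(C,f)\qquad(C\neq N,\ f\in F).
\]
By Lemma \ref{lem:skeleton}(3), also $|E_G(N,f)-E(N,f)|\leq\varepsilon$ for $f\in F$. This proves (2), and (2) clearly implies (3).

Assume (3). We already know that $E$ is playable. Let $(C_c,U_c)_{c\in I}$ be a system with $U_c\in E^\sharp(C_c)$. By homogeneity there are maps $f_c$ that vanish outside $U_c$ and satisfy $E(C_c,f_c)=1$. Put $Z_c=\{f_c\geq\frac12\}$. For compatible $M$, the compact set $Z_M\subseteq U_M$ meets only finitely many components $V$ of $U_M$, and each $Z_M\cap V$ is compact. For each of these components choose $g_{M,V}\in\FS$ that equals $1$ on $Z_M\cap V$ and vanishes outside $V$.

Let $G$ be a connected game form such that $|E_G-E|<\frac12$ at all coalitions and at all the maps $f_c$ and $g_{M,V}$. Then $C_c$ forces $Z_c$ in $G$. Lemma \ref{lem:nec} provides a selection $h$ for $(C_c,Z_c)_{c\in I}$, and $h$ is also a selection for $(C_c,U_c)_{c\in I}$. For $V=U_M^h$, the coalition $C_M$ forces $Z_M^h\subseteq Z_M\cap V$. Therefore $E_G(C_M,g_{M,V})=1$, so $E(C_M,g_{M,V})>0$ and $V\in E^\sharp(C_M)$.
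\end{proof}

The obstructions to a selection lie in homotopy groups of degree less than the number of players. The following statement is an instance of the carrier lemma \cite{Bjorner}. We put $I_0=\{c\in I\mid C_c=\emptyset\}$, and ``$(-1)$-connected'' means nonempty.

\begin{proposition}\label{prop:carrier}
Let $\Gamma$ be a system of claims in an arbitrary topological space. If $X_M$ is $(k-|C_M|-1)$-connected for every compatible $M\supseteq I_0$, then $\Gamma$ has a selection.
\end{proposition}
\begin{proof}
Let $K'_\Gamma=\{x\in K_\Gamma\mid x_c=1\text{ for }c\in I_0\}$. Raising the coordinates in $I_0$ to $1$ retracts $K_\Gamma$ onto $K'_\Gamma$, so it suffices to define $h$ on $K'_\Gamma$. This is a cubical complex with cells $[\chi_M,\chi_{M'}]=\{x\mid\chi_M\leq x\leq\chi_{M'}\}$, where $I_0\subseteq M\subseteq M'$ and $M'$ is compatible. We map each such cell into $X_M$ by induction on its dimension $|M'\setminus M|$. The boundary of the cell has already been mapped into $X_M$, and the dimension is at most $k-|C_M|$. Hence the map extends to the cell.
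\end{proof}

\begin{corollary}\label{cor:convex}
Let $S\subseteq\mathbb R^d$ be compact and convex, and let $E$ be playable. If, for every $C$, each member of $E^\sharp(C)$ contains a convex member of $E^\sharp(C)$, then $E$ is approximable. For $S=[0,1]$ the converse holds as well.
\end{corollary}
\begin{proof}
Shrink the sets of a given system to convex members of $E^\sharp(C_c)$. Their intersection over a compatible $M$ belongs to $E^\sharp(C_M)$, so it is nonempty and convex. Proposition \ref{prop:carrier} gives a selection $h$, and this intersection is contained in $X_M^h$. Thus $E$ is coherent. For the converse, apply coherence to a single claim.
\end{proof}

\section{Exact representation}\label{sec:exact}

\subsection{Finitely generated effectivity functions}
In this subsection $S$ is a polyhedron.

\begin{definition}\label{def:pres}
A \emph{presentation} is a system of claims $\Gamma$ in which every $X_c$ is a subpolyhedron of $S$, no $C_c$ equals $N$, and $X_M\neq\emptyset$ for every compatible $M$. Its \emph{range} is $Z=X_{I_0}$. It \emph{generates} the function given by $E_\Gamma(N,f)=\max_Zf$ and
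\[
E_\Gamma(C,f)=\max\Big\{\min_{X_M}f\ \Big|\ M\text{ compatible},\ C_M\subseteq C\Big\}\qquad(C\neq N).
\]
\end{definition}

The function $E_\Gamma$ is playable. The only point that needs attention is superadditivity for two nonempty complementary coalitions, and it holds because $X_M\cap Z=X_{M\cup I_0}\neq\emptyset$.

\begin{lemma}\label{lem:retract}
For every presentation there are open sets $U_c\supseteq X_c$ and a map $r\colon S\to S$ such that $r(U_c)\subseteq X_c$ for all $c$ and $r(X_M)=X_M$ for all $M$. If the polyhedra are rational, then the sets $U_c$ can be computed as Boolean combinations of rational half-spaces.
\end{lemma}
\begin{proof}
Triangulate $S$ so that every $X_c$ is a subcomplex, and subdivide barycentrically. Then a simplex lies in $X_c$ whenever its vertices do. Let $s_v$ denote the barycentric coordinates of a point $s$, and let $\delta=1/(2\dim S+2)$. Put
\[
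U_c=\{s\mid s_v<\delta\text{ for every vertex }v\notin X_c\},
\]
and let $r(s)$ have coordinates proportional to $\max(0,s_v-\delta)$. Then $r(U_c)\subseteq X_c$. Moreover, $r$ maps each simplex onto itself: a point $u$ with $m$ nonzero coordinates is the image of the point obtained by replacing each of them with $\delta+(1-m\delta)u_v$.
\end{proof}

\begin{theorem}\label{thm:exact}
For a presentation $\Gamma$, the following assertions are equivalent:
\begin{enumerate}
\item $E_\Gamma$ is the effectivity function of an interval game form.
\item $E_\Gamma$ is representable.
\item $E_\Gamma$ is coherent.
\item\label{it:sel} $\Gamma$ has a selection $h$ such that for every compatible $M$ with $C_M\neq N$ there is a compatible $M'$ with $C_{M'}\subseteq C_M$ and $X_{M'}\subseteq X_M^h$.
\end{enumerate}
If $X_M$ is connected for every compatible $M\supseteq I_0$ with $C_M\neq N$, then every selection satisfies \eqref{it:sel}.
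\end{theorem}
\begin{proof}
Clearly (1) implies (2), and (2) implies (3) by Theorem \ref{thm:closure}.

Assume (3) and take $U_c$ and $r$ from Lemma \ref{lem:retract}. By Urysohn's lemma, $U_c\in E_\Gamma^\sharp(C_c)$. So $(C_c,U_c)_{c\in I}$ has a selection $g$ with $U_M^g\in E_\Gamma^\sharp(C_M)$, and $h=r\circ g$ is a selection for $\Gamma$. If $C_M\neq N$, the definition of $E_\Gamma$ yields a compatible $M'$ with $C_{M'}\subseteq C_M$ and $X_{M'}\subseteq U_M^g$. The set $r(U_M^g)$ is a path-connected subset of $X_M$ that contains $h(\chi_M)$ and $r(X_{M'})=X_{M'}$. This proves (4).

Assume (4). Each $X_M^h$ is a connected polyhedron, so by (A1) we may apply Lemma \ref{lem:suff} with $P_M=X_M^h$. For $C\neq N$, part (1) of that lemma gives $E_G(C,f)\geq E_\Gamma(C,f)$. By part (2) and assumption (4), every $\sigma_C$ leaves open all of some $X_{M'}$ with $C_{M'}\subseteq C$, which gives the opposite inequality. The case $C=N$ follows from Lemma \ref{lem:skeleton}(3).

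For the last sentence, note that $h$ maps the segment from $\chi_M$ to $\chi_{M\cup I_0}$ into $X_M$. Hence $X_M^h$ contains the connected set $X_{M\cup I_0}$.
\end{proof}

In particular, $E_\Gamma$ is representable under the hypothesis of Proposition \ref{prop:carrier}. The connectivity required there of the range cannot be lowered. Take the claims of Example \ref{ex:PM} together with $(\emptyset,\partial[0,1]^k)$. The range is $(k-2)$-connected and every other $X_M$ is convex, but $E_\Gamma$ is not representable.

For two players the criterion can be stated without selections. Let $\mathcal X$ be the family of minimal members of $\{Z\}\cup\{X_c\cap Z\mid C_c=\{1\}\}$, and define $\mathcal Y$ in the same way for player $2$. If $Z$ is connected, a \emph{lift} of a connected subpolyhedron of $Z$ is a component of its preimage in the universal cover $\widetilde Z$.

\begin{theorem}\label{thm:two}
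Let $\Gamma$ be a presentation for two players. Then $E_\Gamma$ is representable if and only if $Z$ and all members of $\mathcal X$ and $\mathcal Y$ are connected and there are lifts $(\widetilde X)_{X\in\mathcal X}$ and $(\widetilde Y)_{Y\in\mathcal Y}$ such that every $\widetilde X$ meets every $\widetilde Y$.
\end{theorem}
\begin{proof}
Without changing $E_\Gamma$, we may assume that $\Gamma$ consists of the claims $(\emptyset,Z)$, $(\{1\},X)$ for $X\in\mathcal X$, and $(\{2\},Y)$ for $Y\in\mathcal Y$. If $E_\Gamma$ is representable, then by Theorem \ref{thm:exact}\eqref{it:sel} some component of $Z$ contains $Z$, and some component of each $X\in\mathcal X$ contains a member of $\mathcal X$. Thus $Z$ is connected, and so is $X$ by minimality. The same holds for $\mathcal Y$. We may therefore assume connectedness, and then $E_\Gamma$ is representable if and only if $\Gamma$ has a selection.

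A selection maps $K'_\Gamma$ into $Z$. This complex is a product of two trees, so the map lifts to $\widetilde h\colon K'_\Gamma\to\widetilde Z$. The part of $K'_\Gamma$ where $x_X=1$ is connected, so $\widetilde h$ sends it into a single lift $\widetilde X$. Define $\widetilde Y$ likewise. The vertex with $x_X=x_Y=1$ is mapped into $\widetilde X\cap\widetilde Y$. Conversely, given such lifts, the claims $(\emptyset,\widetilde Z)$, $(\{1\},\widetilde X)$ and $(\{2\},\widetilde Y)$ have a selection by Proposition \ref{prop:carrier}. Its projection to $Z$ is a selection for $\Gamma$.
\end{proof}

\subsection{The decision problem}
Let $\Rep(k,d)$ be the following problem: given a presentation $\Gamma$ for $k$ players by rational polyhedra in $S=[0,1]^d$, decide whether $E_\Gamma$ is representable. We call a presentation \emph{simple} if $X_M$ is connected for every compatible $M$. By Theorem \ref{thm:exact}, a simple presentation generates a representable function if and only if it has a selection. The next lemma shows that, with enough players, selections can express mapping problems on an arbitrary complex.

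\begin{lemma}\label{lem:universal}
Let $L$ be a finite simplicial complex. For every sufficiently large $k$ there are coalitions $C_\sigma$, indexed by the nonempty simplices of $L$, with the following property. Let $X_\sigma\subseteq[0,1]^d$ be nonempty connected polyhedra such that $X_\sigma\subseteq X_\tau$ for $\sigma\subseteq\tau$. Then $\Gamma=(C_\sigma,X_\sigma)_\sigma$ is a simple presentation, and it has a selection if and only if some map $g\colon|L|\to[0,1]^d$ sends every simplex $\sigma$ into $X_\sigma$.
\end{lemma}
\begin{proof}
Introduce a player for every set $\{\sigma,\tau\}$ in which $\sigma$ and $\tau$ are equal or incomparable, and at least one further player. Let $C_\sigma$ consist of the players $\{\sigma,\tau\}$. The compatible sets are then the chains of simplices, and $X_M=X_{\min M}$ for a nonempty chain $M$. So $\Gamma$ is a simple presentation.

Let $h$ be a selection. A point of $|L|$ has coordinates $t=(t_\sigma)_\sigma$ in the barycentric subdivision, and their support is a chain. Put $g(t)=h(t/\max_\sigma t_\sigma)$. If the point lies in $\tau$, then the maximum is attained at a face $\sigma$ of $\tau$, so $g(t)\in X_\sigma\subseteq X_\tau$.

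Conversely, let $g$ be given and let $b_\sigma$ be the barycenter of $\sigma$. For $x\in K_\Gamma$ put
\[
y_\sigma=x_\sigma\prod_{\rho\subsetneq\sigma}(1-x_\rho),\qquad\theta=\sum_\sigma y_\sigma=1-\prod_\sigma(1-x_\sigma).
\]
The last identity holds because $\supp x$ is a chain. Define $h(x)=\theta\cdot g(\theta^{-1}\sum_\sigma y_\sigma b_\sigma)$ for $x\neq0$, and $h(0)=0$. This is a map into the cube. If $x_\tau=1$, then $\theta=1$ and $y$ is supported on faces of $\tau$, so $h(x)\in X_\tau$.
\end{proof}

\begin{theorem}\label{thm:dec}
The problem $\Rep(k,d)$ is recursively enumerable for all $k\geq2$ and $d\geq1$. Moreover:
\begin{enumerate}
\item It is decidable if $d=1$ or $k=d=2$.
\item It is $\Sigma^0_1$-complete if $d\geq4$.
\item There is $k_0$ such that it is $\Sigma^0_1$-complete if $d\geq2$ and $k\geq k_0$.
\end{enumerate}
In (2) and (3), hardness holds for simple presentations.
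\end{theorem}
\begin{proof}
Triangulate $S$ and $K_\Gamma$ so that the sets $X_c$ and the cubical cells of $K_\Gamma$ are subcomplexes. Suppose that $h$ satisfies Theorem \ref{thm:exact}\eqref{it:sel}, and let $h'$ be a simplicial approximation as in (A3). Since $h'(x)$ lies in the smallest simplex that contains $h(x)$, the map $h'$ is a selection and $X_M^{h'}=X_M^h$. The simplicial maps on iterated subdivisions of $K_\Gamma$ can be enumerated and tested. Hence the problem is recursively enumerable.

(1) Let $d=1$. A selection determines components $V_M=X_M^h$ with $V_{M'}\subseteq V_M$ for $M\subseteq M'$. Conversely, every such family of components consists of intervals, so the proof of Proposition \ref{prop:carrier}, with $V_M$ in place of $X_M$, produces a selection that determines it. There are only finitely many families to test.

Let $k=d=2$. We use Theorem \ref{thm:two}, whose connectedness conditions can be checked directly. A planar complex that contains a triangle has a triangle with a free edge. Thus $Z$ collapses to a graph, and we can compute a basis of the free group $\pi_1(Z)$, which acts on $\widetilde Z$. Fix lifts $X^0$ and $Y^0$ of all $X\in\mathcal X$ and $Y\in\mathcal Y$. Their stabilizers $H_X$ and $H_Y$ are conjugates of the images of $\pi_1(X)$ and $\pi_1(Y)$, so we can compute finite generating sets for them. Two lifts meet if and only if they share a vertex. The points of $X^0$ above a given vertex form one $H_X$-orbit, and similarly for $Y^0$. It follows that $R_{XY}=\{g\mid X^0\cap gY^0\neq\emptyset\}$ is a computable union of double cosets $H_Xg_vH_Y$, one for each vertex $v$ of $X\cap Y$. In particular it is a rational set. The required lifts exist if and only if the system $g_X^{-1}g_Y\in R_{XY}$ has a solution, and this is decidable by (A7).

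(2) It suffices to treat $d=4$. Let $\Pi$ be the group in (A5). By (A4), there is a compact $P\subseteq(0,1)^4$ with fundamental group $\Pi$ that is a retract of a connected rational polyhedron $Z\subseteq[0,1]^4$ containing $P$ in its interior. Thus $\Pi$ embeds in $\pi_1(Z)$. Fix rational polygonal loops in the interior of $Z$, with a common base point, that represent the generators of $\Pi$. Fix also $\eta>0$ such that their $\eta$-neighborhood lies in $Z$.

Given a word $w$, concatenate the corresponding loops, subdivide, and move the vertices by less than $\eta$ to rational points in general position. The result is a simple closed polygon, which is null-homotopic in $Z$ if and only if $w=1$ in $\Pi$. Cut it into four consecutive arcs $X_0,Y_0,X_1,Y_1$ and let $\Gamma$ consist of the claims
\[
(\emptyset,Z),\quad(\{1\},X_0),\quad(\{1\},X_1),\quad(\{2\},Y_0),\quad(\{2\},Y_1).
\]
This is a simple presentation for every $k\geq2$. The complex $K'_\Gamma$ is a square, and a selection amounts to a map of this square into $Z$ that sends the four sides into the four arcs. The corners must go to the cut points, and two paths in an arc with the same endpoints are homotopic. Hence a selection exists if and only if $w=1$.

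(3) It suffices to treat $d=2$. Let $F$ be the free group on $a,b$, and write $|w|_a$ and $|w|_b$ for the exponent sums of $w\in F$. Following \cite{BS,CG}, we encode arithmetic by conditions of the three forms
\begin{equation}\label{eq:cond}
w=1,\qquad|w|_a=0,\qquad|w|_b=0,
\end{equation}
where $w$ is a word in unknowns and constants. The equation $xa=ax$ says that $x$ is a power of $a$. For $x=a^m$, $y=a^n$ and $z=a^l$, the equation $xy=z$ expresses $m+n=l$. Furthermore, $mn=l$ holds if and only if there are $u,v\in F$ with
\[
v(ab)=(ab)v,\quad|vy^{-1}|_a=0,\quad u(xb)=(xb)u,\quad|uv^{-1}|_b=0,\quad|uz^{-1}|_a=0.
\]
Indeed, $ab$ and $a^mb$ belong to bases of $F$, so they generate their centralizers. The first four conditions therefore say that $v=(ab)^n$ and $u=(a^mb)^n$. By (A6), we obtain one finite system of conditions \eqref{eq:cond}, with constants $a$, $b$ and $a^t$, whose solvability is a $\Sigma^0_1$-complete property of $t\in\mathbb N$.

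In the square, choose a rational polygonal annulus $A$ surrounding a closed disk $D_a$, and a rational polygonal disk $D_b$ that meets $A\cup D_a$ in a single point $*$ of the outer boundary of $A$. Put $R=A\cup\partial D_b$, so that $\pi_1(R,*)=F$. A loop in $R$ of class $w$ satisfies the first, second or third condition in \eqref{eq:cond} if and only if it is null-homotopic in $R$, in $R\cup D_b$ or in $R\cup D_a$, respectively. Each constant is the class of a loop that follows a rational arc in $R$ from $*$ to another point and returns along a second rational arc. For $b$ we take two halves of $\partial D_b$. For a power of $a$ we take a spiral from $*$ to the inner boundary of $A$ and a direct arc back. The two arcs may cross each other.

Build a cell complex with a base vertex, one loop for each unknown, one loop made of two edges for each of the three constants, and a $2$-cell attached along $w$ for each condition. Assign sets to its cells as follows. The base vertex receives $\{*\}$ and the loop of an unknown receives $R$. The two edges and the middle vertex of a constant receive its two arcs and their second endpoint. A $2$-cell receives $R$, $R\cup D_b$ or $R\cup D_a$ according to the form of its condition. A map that sends every closed cell into its set exists if and only if the system is solvable.

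Let $L$ be a triangulation in which the closed cells are subcomplexes, and let $X_\sigma$ be the set assigned to the open cell that contains the interior of $\sigma$. These sets satisfy the hypotheses of Lemma \ref{lem:universal} and can be computed from $t$. The complex $L$ does not depend on $t$, so neither does the number of players required by that lemma.
\end{proof}

\subsection{Arbitrary effectivity functions}
Theorem \ref{thm:closure} describes the representable functions only up to approximation. We now show that the exact class has no Borel description, with or without connectedness. In this subsection $S=[0,1]\times[-1,1]$.

Let $\Omega=\{0,1\}^{\{1,2,\dots\}}$ with coordinatewise addition modulo $2$, let $e_n$ be its unit vectors, and let $Q\subseteq\Omega$ be the countable set of eventually zero sequences. For $z\in\Omega$, let $m_j(z)$ be the position of the $j$th $1$ in $z$, or $\infty$ if there is none. We write $\nu=m_1$. Fix a dense sequence $(d_j)_{j\geq1}$ in $\Omega$, and note that all its tails are dense. Let $W$ be the set of triples $(u,z,b)\in\Omega^3$ such that, for every $j$,
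\begin{equation}\label{eq:W}
u\neq d_j\ \text{ and }\ \nu(u+d_j)\leq m_j(z)\qquad\text{imply}\qquad b_j\equiv\nu(u+d_j)\pmod 2.
\end{equation}
For each pair $(u,z)$ some $b$ satisfies \eqref{eq:W}. The condition $\nu(u+d_j)=n\leq m_j(z)$ involves only the first $n$ digits of $u$ and $z$. This has two consequences. First, $W$ is closed. Second, if $(u,z,b)\in W$ and $z^n\to z$, then there are $b^n\to b$ with $(u,z^n,b^n)\in W$, obtained by changing $b$ only where \eqref{eq:W} requires it. Therefore $W_\Theta=\{(u,z,b)\in W\mid z\in\Theta\}$ depends continuously, in the Hausdorff metric, on the nonempty compact set $\Theta\subseteq\Omega$.

We fix embeddings of $\Omega$ and of $\Omega^4$ in $[0,1]$ and regard both spaces as subsets of the interval. For $x,y\in\Omega$ put
\begin{align*}
X_x&=\{(x,u,z,b)\mid(u,z,b)\in W_\Theta\},&A_x&=\{(s,v)\in S\mid v\geq\dist(s,X_x)\},\\
Y_y&=\{(y+u,u,z,b)\mid(u,z,b)\in W_\Theta\},&B_y&=\{(s,v)\in S\mid v\leq-\dist(s,Y_y)\}.
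\end{align*}
Then
\begin{equation}\label{eq:meet}
A_x\cap B_y=\big\{\big((x,x+y,z,b),0\big)\mid(x+y,z,b)\in W_\Theta\big\}\neq\emptyset.
\end{equation}
Define $E_\Theta(C,f)$ to be
\[
\min_Sf,\qquad\max_{x\in\Omega}\min_{A_x}f,\qquad\max_{y\in\Omega}\min_{B_y}f\qquad\text{or}\qquad\max_Sf
\]
according as $C\cap\{1,2\}$ is $\emptyset$, $\{1\}$, $\{2\}$ or $\{1,2\}$. By \eqref{eq:meet}, $E_\Theta$ is playable. The sets $A_x$ and $B_y$ depend continuously on $(x,\Theta)$ and $(y,\Theta)$, so $\Theta\mapsto E_\Theta$ is continuous.

\begin{lemma}\label{lem:yes}
If $\Theta\not\subseteq Q$, then $E_\Theta$ is the effectivity function of an interval game form.
\end{lemma}
\begin{proof}
Fix $z\in\Theta\setminus Q$. Let $b(u)_j$ be the value prescribed by \eqref{eq:W} when there is one, and $0$ otherwise. Since $m_j(z)$ is finite, $b(u)_j$ depends on finitely many digits of $u$. Thus $q(x,y)=(x,x+y,z,b(x+y))$ is a point of $X_x\cap Y_y$ that depends continuously on $x,y\in\Omega$.

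By Tietze's theorem, extend $q(x,y)$, $\alpha_x(s)=\dist(s,X_x)$ and $\beta_y(s)=\dist(s,Y_y)$ to maps $[0,1]^2\to[0,1]$. Let $\omega$ be a continuous nondecreasing modulus of continuity with $\omega(0)=0$, for the maximum metric, common to $\alpha$, $\beta$ and $(x,y)\mapsto\alpha_x(q(x,y))+\beta_y(q(x,y))$. The last map vanishes on $\Omega\times\Omega$. Replace $\alpha_x(s)$ by $\max\big(-1,\alpha_x(s)-\omega(\dist(x,\Omega))\big)$, and do the same for $\beta$. The new maps take values in $[-1,1]$, are unchanged for indices in $\Omega$, and satisfy:
\begin{enumerate}[(a)]
\item if $x'\in\Omega$ is nearest to $x\in[0,1]$, then $\alpha_x\leq\alpha_{x'}$ and $\beta_x\leq\beta_{x'}$;
\item $\alpha_x(q(x,y))\leq-\beta_y(q(x,y))$ for all $x,y\in[0,1]$.
\end{enumerate}

Let $\gamma\colon\circl\to S$ be a surjective map. Players $1$ and $2$ choose $(x,\lambda,t)$ and $(y,\mu,t')$ in $[0,1]^2\times\circl$, and the other players have no influence. Put $\kappa=\min(1,2\lambda,2\mu)$ and
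\begin{gather*}
(s,v)=(1-\kappa)\,\gamma(t+t')+\kappa\,(q(x,y),0),\\
\ell=\alpha_x(s)-4(1-\lambda),\qquad\ell'=-\beta_y(s)+4(1-\mu).
\end{gather*}
Always $\ell\leq1$ and $\ell'\geq-1$. We also have $\ell\leq\ell'$. Indeed, $\ell\leq-1$ if $\lambda\leq\frac12$, and $\ell'\geq1$ if $\mu\leq\frac12$. In the remaining case $s=q(x,y)$ and (b) applies. Let the outcome be $(s,v')$, where $v'$ is the point of $[\ell,\ell']$ nearest to $v$. This defines a map into $S$.

For $x\in\Omega$, the strategy $(x,1,0)$ forces $A_x$. Against an arbitrary strategy $(x,\lambda,t)$, player $2$ can choose $\mu=0$ and make $\gamma(t+t')$ any point of $A_{x'}$. By (a), this point is then the outcome. The same holds with the two players exchanged, and $\lambda=\mu=0$ shows that every point of $S$ is an outcome. Hence the effectivity function is $E_\Theta$, and Remark \ref{rem:interval} completes the proof.
\end{proof}

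The last step of the next proof is the double limit argument of Grothendieck \cite{Gro}.

\begin{lemma}\label{lem:no}
If $\Theta\subseteq Q$, then $E_\Theta$ is not the effectivity function of any continuous game form.
\end{lemma}
\begin{proof}
Suppose that $E_\Theta=E_G$. The set of pairs $(x,\sigma_1)\in\Omega\times\Sigma_1$ such that $\sigma_1$ forces $A_x$ is closed and projects onto $\Omega$. By compactness and Zorn's lemma it has a minimal closed subset $T_1$ that still projects onto $\Omega$. If $U\subseteq T_1$ is nonempty and relatively open, then the projection of $T_1\setminus U$ is a proper closed subset of $\Omega$. Hence the projection of $U$ has nonempty interior. Choose $T_2$ in the same way for player $2$ and the sets $B_y$.

Fix strategies of the remaining players. By \eqref{eq:meet}, the outcome on $T_1\times T_2$ has the form $((x,x+y,z,b),0)$, where $z$ and $b$ are maps on $T_1\times T_2$. Since $\Theta$ is countable, Baire's theorem gives nonempty open sets $U\subseteq T_1$ and $V\subseteq T_2$ such that $z$ has a constant value $z_0\in Q$ on $U\times V$. Let $U'$ and $V'$ be the interiors of the projections of $U$ and $V$. The set $U'+V'$ is nonempty and open. So there are $j$ with $m_j(z_0)=\infty$ and points $x_0\in U'$, $y_0\in V'$ with $x_0+y_0=d_j$.

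For all large $n$, choose $\xi_n\in U$ above $x_0+e_{2n}$ and $\zeta_n\in V$ above $y_0+e_{2n+1}$. At $(\xi_n,\zeta_m)$ we have $x+y+d_j=e_{2n}+e_{2m+1}$, so \eqref{eq:W} gives
\[
b_j(\xi_n,\zeta_m)=0\ \text{ if }n\leq m,\qquad b_j(\xi_n,\zeta_m)=1\ \text{ if }n>m.
\]
Take $n_1<n_2<\dotsb$ such that $(\xi_{n_i},\zeta_{n_i})$ converges in $T_1\times T_2$. The sequence $(\xi_{n_{i+1}},\zeta_{n_i})$ has the same limit. The map $b_j$ is $0$ along the first sequence and $1$ along the second, which contradicts its continuity.
\end{proof}

By Lemma \ref{lem:skeleton}(2), a playable function is $1$-Lipschitz in $f$ for the supremum norm. Since $\FS$ is separable, the playable functions form a compact metrizable space.

\begin{theorem}\label{thm:analytic}
Let $S$ be a square and $k\geq2$. In the space of playable functions, the sets
\[
\{E_G\mid G\text{ is an interval game form}\}\subseteq\{E_G\mid G\text{ is a continuous game form}\}
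\]
are both complete analytic, and no set between them is Borel. In particular, the representable functions do not form a Borel set.
\end{theorem}
\begin{proof}
Every nonempty compact metrizable space is a continuous image of $\Omega$. So the two sets are the images, under the continuous assignment $o\mapsto E_G$, of the Polish spaces of maps $[0,1]^k\to S$ and $\Omega^k\to S$. Hence they are analytic. By Lemmas \ref{lem:yes} and \ref{lem:no}, the preimage of any set between them under $\Theta\mapsto E_\Theta$ is $\{\Theta\mid\Theta\not\subseteq Q\}$. This set is complete analytic by (A8).
\end{proof}

\section{The {\L}ukasiewicz logic of connected game forms}\label{sec:logic}
We use the language $\lang$ of \cite{KT}, whose formulas are given by
\[
\phi::=1\ \vert\ p\ \vert\ \phi\to\phi\ \vert\ \neg\phi\ \vert\ [C]\phi,
\]
where $p$ is a propositional variable and $C\in\power N$. Implication is interpreted in $[0,1]$ by $x\to y=\neg x\oplus y$, and $\oplus$, $\odot$, $\wedge$ are the usual abbreviations.

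\begin{definition}\label{def:model}
A \emph{connected model} consists of a nonempty compact metrizable space $S$ of states, nonempty compact metrizable path-connected spaces $\Sigma_i$, a map $o\colon S\times\prod_i\Sigma_i\to S$, and a map $\Val(-,p)\colon S\to[0,1]$ for every variable $p$. Here $S$ need not be locally path-connected. The valuation is extended to all formulas by the {\L}ukasiewicz operations and by
\[
\Val(u,[C]\phi)=\max_{\sigma_C}\min_{\sigma_{\overline C}}\Val\big(o(u,\sigma_C\sigma_{\overline C}),\phi\big).
\]
We denote by $\Conn_k$ the set of formulas that have value $1$ at every state of every connected model with $k$ players.
\end{definition}

By induction, every $\Val(-,\phi)$ is continuous, so the maxima and minima exist.

\begin{example}
The logic $\Conn_k$ contains the formula
\[
\bigwedge_{i\in N}\Big([\{i\}](p_i\odot p_i)\wedge[\{i\}](\neg p_i\odot\neg p_i)\Big)\to[N]\bigwedge_{i\in N}\big((p_i\oplus p_i)\wedge(\neg p_i\oplus\neg p_i)\big).
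\]
Indeed, if the antecedent is positive, then player $i$ forces $p_i>\frac12$ and also forces $p_i<\frac12$. By (A2), some outcome gives every $p_i$ the value $\frac12$, so the consequent is $1$. The formula has value $0$ in the finite game in which each player $i$ chooses a Boolean value for $p_i$.
\end{example}

\begin{lemma}\label{lem:core}
The complement of $\Conn_k$ is recursively enumerable.
\end{lemma}
\begin{proof}
Suppose that $\Val(u,\phi)<1$ in a connected model. For each $n$, choose a path in every $\Sigma_i$ whose image is $\frac1n$-dense, and compose $o$ with these paths. This gives models with strategy spaces $[0,1]$ and valuations $\Val_n$. By induction on $\psi$, the maps $\Val_n(-,\psi)$ converge uniformly to $\Val(-,\psi)$. The modal step uses the uniform continuity of $(u,\sigma)\mapsto\Val(o(u,\sigma),\psi)$. So we may assume that all $\Sigma_i$ equal $[0,1]$.

Let $m$ be the modal depth of $\phi$. Replace $S$ by the space of sequences of at most $m$ strategy profiles, which is a disjoint union of $m+1$ cubes. The new outcome function appends the chosen profile to a sequence of length less than $m$ and fixes the sequences of length $m$. At a sequence, each variable receives its old value at the state reached from $u$ along that sequence. By induction, the same then holds at sequences of length $j$ for all formulas of depth at most $m-j$. Hence $\phi$ has value less than $1$ at the empty sequence.

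All connectives and modalities are Lipschitz for the supremum norm. The inequality therefore persists when the values of the variables of $\phi$ are replaced on each cube by sufficiently close rational polynomials with values in $[0,1]$. We have shown that $\phi\notin\Conn_k$ if and only if $\phi$ fails at the empty sequence of a model given by such polynomials. For each finite list of polynomials this is a first-order statement about the real field, which is decidable by (A9).
\end{proof}

\begin{theorem}\label{thm:logic}
For every $k\geq2$, the logic $\Conn_k$ is $\Pi^0_1$-complete. Hardness holds for formulas of modal depth one in four variables, and in two variables if $k\geq k_0$. In particular, $\Conn_k$ has no recursive axiomatization with finite proofs.
\end{theorem}
\begin{proof}
The upper bound is Lemma \ref{lem:core}. Let $\Gamma$ be a simple presentation by rational polyhedra in $[0,1]^d$, and take $U_c$ and $r$ from Lemma \ref{lem:retract}. We identify a modality-free formula in $p_1,\dots,p_d$ with the map that it defines on the cube. By (A9), $X_c=\{\psi=1\}$ for some such formula $\psi$. By compactness, a sufficiently high $\odot$-power $\psi_c$ of $\psi$ satisfies
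\[
X_c\subseteq\{\psi_c=1\},\qquad\{\psi_c>0\}\subseteq U_c.
\]
These inclusions are decidable, so a formula $\psi_c$ that satisfies them can be found by search. Put
\[
\phi_\Gamma=\neg\bigwedge_{c\in I}[C_c]\psi_c.
\]
We claim that $\phi_\Gamma\notin\Conn_k$ if and only if $\Gamma$ has a selection.

If $\Gamma$ has a selection, then Lemma \ref{lem:suff} gives an interval game form in which each $C_c$ forces $X_c$. Use it at every state of $S=[0,1]^d$, and let $\Val(u,p_j)=u_j$. Then $\phi_\Gamma$ has value $0$. Conversely, suppose that $\Val(u,\phi_\Gamma)<1$ in a connected model. Consider the connected game form with outcome function $\sigma\mapsto(\Val(o(u,\sigma),p_j))_{j\leq d}$. In this game form each $C_c$ forces $\{\psi_c>0\}$ and hence $U_c$. By Lemma \ref{lem:nec}, the system $(C_c,U_c)_{c\in I}$ has a selection $h$, and $r\circ h$ is a selection for $\Gamma$.

The claim and Theorem \ref{thm:dec}(2),(3) give the lower bounds. A $\Pi^0_1$-complete set is not recursively enumerable, which proves the last assertion.
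\end{proof}

\begin{remark}
It is connectedness that makes the formulas $\neg\bigwedge_c[C_c]\psi_c$ hard. If finite strategy spaces are allowed, such a formula is valid if and only if $\bigwedge_{c\in M}\psi_c$ vanishes identically for some compatible $M$, which is decidable. One direction is superadditivity. For the other, let each player name a claim, let $M$ be the set of claims $c$ named by all members of $C_c$, and take as the outcome a point at which $\bigwedge_{c\in M}\psi_c$ is positive.
\end{remark}

\section{Conclusions and future research}
Over connected strategy spaces, coalitional power is described up to approximation by playability and coherence. In contrast with the Boolean and finitely-valued theories, this description cannot be turned into a recursive calculus. The following questions remain open.
\begin{enumerate}
\item Theorem \ref{thm:dec} does not settle $\Rep(2,3)$. By Theorem \ref{thm:two}, this is a problem about double cosets in fundamental groups of polyhedra in $\mathbb R^3$.
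\item Our number $k_0$ comes from a Diophantine equation and we have not estimated it. We do not know whether $\Rep(3,2)$ is decidable.
\item Hardness uses the modalities of three pairwise disjoint coalitions, one of which is empty. It would be interesting to classify the families of coalitions whose fragments of $\Conn_k$ are axiomatizable.
\item Theorem \ref{thm:closure} concerns a single game form. A semantics for nested modalities in terms of effectivity functions would require a version of it for continuous families of game forms.
\end{enumerate}

\appendix
\section{Classical results used in the proofs}\label{app}
Completeness for $\Sigma^0_1$ and $\Pi^0_1$ refers to computable many-one reductions.
\begin{enumerate}
\item[(A1)] (Hahn--Mazurkiewicz.) Every nonempty compact, connected, locally connected metrizable space is a continuous image of $[0,1]$.
\item[(A2)] (Poincar\'e--Miranda; see \cite{Kulpa}.) A map $g\colon[0,1]^k\to\mathbb R^k$ has a zero if, for every $i$, it satisfies $g_i\leq0$ on the facet $x_i=0$ and $g_i\geq0$ on the facet $x_i=1$.
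\item[(A3)] (Simplicial approximation; see \cite[Section 2.C]{Hatcher}.) For every map $h$ between finite simplicial complexes there is a map $h'$, simplicial on an iterated barycentric subdivision of the domain, such that $h'(x)$ always lies in the smallest closed simplex containing $h(x)$.
\item[(A4)] (Stallings; see \cite{DR}.) Every finite $2$-complex is homotopy equivalent to a polyhedron that embeds in $\mathbb R^4$. An embedded polyhedron is a retract of one of its neighborhoods \cite[Appendix]{Hatcher}.
\item[(A5)] (Novikov--Boone; see \cite[Chapter 12]{Rotman}.) There is a finitely presented group whose word problem is $\Sigma^0_1$-complete.
\item[(A6)] (Davis--Putnam--Robinson--Matiyasevich; see \cite{Mat}.) There is an integer polynomial $P$ such that $\{t\in\mathbb N\mid P(t,x)=0\text{ for some }x\in\mathbb Z^n\}$ is $\Sigma^0_1$-complete.
\item[(A7)] (\cite{DGH}.) It is decidable whether a finite system of equations in a finitely generated free group has a solution whose unknowns lie in given rational sets, that is, in sets given by finite automata.
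\item[(A8)] (Hurewicz; see \cite[Sections 27.B and 33.B]{Kechris}.) In the space of nonempty compact subsets of $\Omega$, the sets not contained in $Q$ form a complete analytic, and hence non-Borel, family.
\item[(A9)] (McNaughton; see \cite{Mundici}.) Every rational polyhedron in $[0,1]^d$ is the set on which some formula of {\L}ukasiewicz logic has value $1$. (Tarski.) The first-order theory of the ordered field of real numbers is decidable.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{BCFK} L.~B\v{e}hounek, P.~Cintula, C.~Ferm\"uller and T.~Kroupa, \emph{Representing strategic games and their equilibria in many-valued logics}, arXiv:1601.00408.
\bibitem{Bjorner} A.~Bj\"orner, \emph{Topological methods}, in: Handbook of Combinatorics, Elsevier, 1995, 1819--1872.
\bibitem{BK} A.~K.~Bousfield and D.~M.~Kan, \emph{Homotopy Limits, Completions and Localizations}, Lecture Notes in Math.\ 304, Springer, 1972.
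\bibitem{BS} J.~R.~B\"uchi and S.~Senger, \emph{Definability in the existential theory of concatenation and undecidable extensions of this theory}, Z.\ Math.\ Logik Grundlag.\ Math.\ 34 (1988), 337--342.
\bibitem{Cadek} M.~\v{C}adek, M.~Kr\v{c}\'al, J.~Matou\v{s}ek, L.~Vok\v{r}\'{\i}nek and U.~Wagner, \emph{Extendability of continuous maps is undecidable}, Discrete Comput.\ Geom.\ 51 (2014), 24--66.
\bibitem{CJA} Z.~Chen, F.~Ju and T.~{\AA}gotnes, \emph{Representation theorems for actual and alpha powers over general concurrent game frames without assuming independence of agents}, arXiv:2607.10567.
\bibitem{CG} L.~Ciobanu and A.~Garreta, \emph{Group equations with abelian predicates}, arXiv:2204.13946.
\bibitem{DGH} V.~Diekert, C.~Guti\'errez and C.~Hagenah, \emph{The existential theory of equations with rational constraints in free groups is PSPACE-complete}, Inform.\ and Comput.\ 202 (2005), 105--140.
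\bibitem{DR} A.~N.~Dranishnikov and D.~Repov\v{s}, \emph{Embedding up to homotopy type in Euclidean space}, Bull.\ Austral.\ Math.\ Soc.\ 47 (1993), 145--148.
\bibitem{GK} E.~Gafni and E.~Koutsoupias, \emph{Three-processor tasks are undecidable}, SIAM J.\ Comput.\ 28 (1999), 970--983.
\bibitem{GJT} V.~Goranko, W.~Jamroga and P.~Turrini, \emph{Strategic games and truly playable effectivity functions}, Auton.\ Agents Multi-Agent Syst.\ 26 (2013), 288--314.
\bibitem{Gro} A.~Grothendieck, \emph{Crit\`eres de compacit\'e dans les espaces fonctionnels g\'en\'eraux}, Amer.\ J.\ Math.\ 74 (1952), 168--186.
\bibitem{Hatcher} A.~Hatcher, \emph{Algebraic Topology}, Cambridge University Press, 2002.
\bibitem{HR} M.~Herlihy and S.~Rajsbaum, \emph{The decidability of distributed decision tasks}, Proc.\ 29th ACM Symposium on Theory of Computing, 1997, 589--598.
\bibitem{Kechris} A.~S.~Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.
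\bibitem{KP} H.~Keiding and B.~Peleg, \emph{On the continuity of representations of effectivity functions}, J.\ Math.\ Econom.\ 42 (2006), 827--842.
\bibitem{KT} T.~Kroupa and B.~Teheux, \emph{Modal extensions of {\L}ukasiewicz logic for modeling coalitional power}, arXiv:1411.6452.
\bibitem{Kulpa} W.~Kulpa, \emph{The Poincar\'e--Miranda theorem}, Amer.\ Math.\ Monthly 104 (1997), 545--550.
\bibitem{MW} E.~Marchioni and M.~Wooldridge, \emph{{\L}ukasiewicz games: a logic-based approach to quantitative strategic interactions}, ACM Trans.\ Comput.\ Log.\ 16 (2015), no.~4.
\bibitem{Mat} Yu.~V.~Matiyasevich, \emph{Hilbert's Tenth Problem}, MIT Press, 1993.
\bibitem{Moulin} H.~Moulin, \emph{The Strategy of Social Choice}, North-Holland, 1983.
\bibitem{Mundici} D.~Mundici, \emph{Advanced {\L}ukasiewicz Calculus and MV-algebras}, Springer, 2011.
\bibitem{Pauly} M.~Pauly, \emph{A modal logic for coalitional power in games}, J.\ Logic Comput.\ 12 (2002), 149--166.
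\bibitem{Peleg} B.~Peleg, \emph{Effectivity functions, game forms, games, and rights}, Soc.\ Choice Welf.\ 15 (1998), 67--80.
\bibitem{Rotman} J.~J.~Rotman, \emph{An Introduction to the Theory of Groups}, 4th ed., Springer, 1995.
\end{thebibliography}

\end{document}
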